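# Limits of local learning in discrete-time adaptive fuzzy control

Claude

*Autonomous unpublished manuscript*

## Abstract

The local recursive least squares (RLS) law of Campos and Quadros trains each rule of a Takagi–Sugeno model only on the samples that activate it. Its error bound is first order in the grid spacing $\Delta$, even when the model can represent the unknown nonlinearity exactly. This paper shows that the loss comes from locality itself. We consider uniform product grids of continuous membership functions with bounded support, at least two premise variables, and consequents of degree $q$. Each consequent may be any function of all past samples within $R$ cells of its rule. For every fixed $R$, the best ultimate error, in the worst case over smooth nonlinearities and set-point sequences, has order exactly $\Delta^{q+1}$. The local RLS law is therefore order-optimal among local laws with constant consequents. For linearly independent membership functions, we find the exact limit of the optimal constant as $R$ grows. With triangular membership functions, affine consequents and $n\ge2$ premise variables, this limit is $n/16$, although an unrestricted law attains $O(\Delta^3)$. With triangular membership functions and constant consequents, the optimal error has order $\Delta/R$ for all $R\le1/\Delta$.

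## Highlights

- On uniform grids with bounded supports and two or more premise variables, no local law of fixed radius improves the worst-case order $\Delta^{q+1}$, whatever its memory or complexity.
- For linearly independent membership functions, a univariate approximation problem gives the limiting constant, and a recursive law approaches it.

## 1. Introduction

Adaptive fuzzy controllers replace an unknown nonlinearity by a Takagi–Sugeno (TS) model whose consequents are estimated online [2, 3]. The consequents can be trained jointly, from the error of the whole model, or separately, each from its own error. Separate training is cheaper and better conditioned, and it is common in local model networks and evolving fuzzy systems [4, 5, 6]. Campos and Quadros [1] recently used it in discrete-time adaptive control. Their law keeps one scalar covariance per rule and needs no persistent excitation.

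The bounds in [1] involve the *local* approximation errors, which measure how well one consequent describes the nonlinearity over the whole support of its rule. For consequents of degree $q$, these errors have order $\Delta^{q+1}$, as in partition of unity methods [7]. The error of the whole model can be much smaller, because the errors of neighbouring rules can cancel. Triangular membership functions give order $\Delta^{q+2}$ [8, 9], and B-splines give arbitrarily high order even with constant consequents [10]. It is natural to ask whether a better local law could exploit this cancellation, perhaps by also reading the samples of nearby rules.

The comparisons of local and global learning in [4, 5] concern particular least squares criteria. Work on decentralized kernel estimation [11, 12] gives upper bounds for particular algorithms. Impossibility results are known for regression with one-bit messages [13] and for adaptive control with unrestricted information [14]. To our knowledge, no lower bound covers all local training laws for a fuzzy model.

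We prove such bounds, together with matching upper bounds. The obstruction is that a rule with rich data cannot tell whether the data continue, outside its view, along a single line. The contributions are the following, for uniform grids, bounded supports and $n\ge2$ premise variables.

- A recursive law of radius $R$ reduces the weight of the local approximation error to $O(1/R)$ (Theorem 1).
- For every continuous membership shape and every fixed $R$, the optimal worst-case ultimate error has order $\Delta^{q+1}$ (Theorem 2).
- For linearly independent membership functions, the optimal asymptotic constant is determined up to $O(1/R)$ (Theorem 3).
- For triangular membership functions with constant consequents, as in two of the examples of [1], the optimal error has order $\Delta/R$, uniformly in $R\le1/\Delta$ (Theorem 4).

The lower bounds allow the set-point to jump between operating points. They do not address regulation to one fixed set-point.

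Several tools are borrowed. Comparing inputs that look identical within a radius is standard in distributed computing [15]. The upper bound combines shifted partitions [16] with dead-zone projections [17]. The product measures in Section 4.2 are the usual device for approximating a sum of univariate functions [18].

**Notation:** $\Pi_q$ denotes the univariate polynomials of degree at most $q$, and $\partial_l$ is the derivative in the $l$-th coordinate. $O(a)$ denotes a quantity of modulus at most $Ca$. The dependence of $C$ is specified where it matters, and $C$ never depends on $\Delta$.

## 2. Problem statement

As in [1], consider the system
$$x_{k+1}=A(x_k)x_k+B(x_k)u_k+G(x_k)\varphi(z_k),$$
with $A,B,G$ known and $G$ of full column rank. The unknown function $\varphi$ is scalar, and the premise vector $z_k\in Z=[0,1]^n$ is part of the measured state. Once $x_{k+1}$ is measured, the sample $y_k=\varphi(z_k)$ is known exactly.

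**Assumption 1 (Uniform rule base).** The function $\psi\ge0$ is continuous, is positive exactly on $(-w,w)$, and satisfies $\sum_{j\in\mathbb Z}\psi(\tau-j)=1$. For $\Delta=1/m$, with $m$ a positive integer, the membership functions are
$$h_i(z)=\prod_{l=1}^n\psi(z_l/\Delta-i_l),$$
for those $i\in\mathbb Z^n$ such that $h_i$ is not identically zero on $Z$.

This assumption holds throughout, and it implies $w>1/2$. The *triangular* case is $\psi(\tau)=\max(1-|\tau|,0)$, with $w=1$.

The model and its error at time $k$ are
$$\hat\varphi_k(z)=\sum_ih_i(z)P_{ik}(z),\qquad e_k=\varphi(z_k)-\hat\varphi_k(z_k).$$
Each consequent $P_{ik}$ is a polynomial of degree at most $q$ in each variable. The case in [1] is $q=0$. Lower bounds for this model also hold for consequents of total degree $q$.

**Definition (Local law).** Let $R\ge w$ be an integer. The *window* of rule $i$ is
$$W_i=\{z:\|z/\Delta-i\|_\infty<R\}.$$
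An adaptation law is *$R$-local* if each $P_{ik}$ is a function of $k$ and of the triples $(j,z_j,y_j)$ with $j<k$ and $z_j\in W_i$.

These functions may depend on $i$ and $\Delta$, may be nonlinear or discontinuous, and may use unlimited memory. As in [1], the consequents used at time $k$ are computed from earlier samples.

Let $\mathcal F$ be the set of $\varphi\in C^{q+2}(Z)$ whose partial derivatives of orders $q+1$ and $q+2$ have modulus at most $1$. We study the optimal ultimate error
$$\mathcal E(\Delta,R)=\inf_{R\text{-local laws}}\ \sup_{\varphi\in\mathcal F}\ \sup_{(z_k)\subset Z}\ \limsup_{k\to\infty}|e_k|.$$
All our lower bounds use polynomial targets of total degree at most $q+1$, so assuming more smoothness does not remove them.

The quantity $\mathcal E$ is also a closed-loop limit. Take the matched plant
$$z_{k+1}=u_k^{(1)},\qquad \xi_{k+1}=u_k^{(2)}+\varphi(z_k).$$
Let $u_k^{(1)}$ be the next set-point, and use the cancelling law $u_k^{(2)}=\kappa\xi_k-\hat\varphi_k(z_k)$ with $|\kappa|<1$. Then $\xi_{k+1}=\kappa\xi_k+e_k$, and hence
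$$\frac{\limsup|e_k|}{1+|\kappa|}\le\limsup|\xi_k|\le\frac{\limsup|e_k|}{1-|\kappa|}.$$

## 3. Local model estimation

With $h_{ik}=h_i(z_k)$, $\alpha\in(0,1)$ and $p_{i0}\ge\alpha$, the law of [1] is
$$p_{i(k+1)}=\frac{p_{ik}}{1-\alpha h_{ik}+h_{ik}p_{ik}},\qquad P_{i(k+1)}=P_{ik}+p_{i(k+1)}h_{ik}(y_k-P_{ik}).$$
It is $\lceil w\rceil$-local. By induction $p_{ik}\ge\alpha$, so its gain $p_{i(k+1)}h_{ik}$ lies in $[\alpha h_{ik},1]$.

Let $a_{ik}$ be the distance from $P_{ik}$ to the interval $\varphi(Z\cap\operatorname{supp}h_i)$. Then $a_{i(k+1)}\le(1-\alpha h_{ik})a_{ik}$, so $\sum_kh_{ik}a_{ik}<\infty$. Each of these intervals has length at most $2nw\Delta$. Therefore, for $q=0$ and $\varphi\in\mathcal F$,
$$\limsup|e_k|\le2nw\Delta. \tag{1}$$

We now construct a law that benefits from a larger window. Suppose that numbers $\varepsilon_{\rm glo}$ and $\varepsilon_{\rm loc}$ are known such that every $\varphi\in\mathcal F$ admits consequents $P_i^*$ with
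$$\Big|\sum_ih_iP_i^*-\varphi\Big|\le\varepsilon_{\rm glo}\ \text{ on }Z,\qquad |P_i^*-\varphi|\le\varepsilon_{\rm loc}\ \text{ on }Z\cap\operatorname{supp}h_i. \tag{2}$$

Put $\beta=\lfloor R-w\rfloor+1$. For each shift $b\in\{0,\dots,\beta-1\}$, group the rules into blocks according to the vector $(\lfloor(i_l+b)/\beta\rfloor)_{l=1}^n$. Keep one copy $\theta^b$ of all consequent coefficients for each shift, initially zero. At time $k$, replace $\theta^b$ by its Euclidean projection onto one of two closed convex sets:

- if all active rules lie in one block, the set where $|\sum_ih_{ik}P_i(z_k)-y_k|\le\varepsilon_{\rm glo}$;
- otherwise, the set where $|P_i(z_k)-y_k|\le\varepsilon_{\rm loc}$ for every active rule $i$.

The model uses the average of the $\beta$ copies.

A block changes only when one of its rules is active, and its new value depends only on its old value and on the sample. Such a sample is at distance less than $\beta-1+w\le R$ cells from every rule of the block. The law is therefore $R$-local.

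Both sets contain the coefficient vector $\theta^*$ of (2), so
$$\|\theta^b_{k+1}-\theta^*\|^2\le\|\theta^b_k-\theta^*\|^2-\|\theta^b_{k+1}-\theta^b_k\|^2.$$
Thus the increments tend to zero. The error of copy $b$ at $z_k$ is then at most $\varepsilon_{\rm glo}+o(1)$ in the first case and $\varepsilon_{\rm loc}+o(1)$ in the second.

Along each axis, at most $\lceil2w\rceil$ consecutive indices are active. Each gap between them is a block boundary for exactly one shift. So at most $n(\lceil2w\rceil-1)$ copies are in the second case, and averaging gives the following result.

**Theorem 1.** *If (2) holds, the law above is $R$-local and satisfies, for every $\varphi\in\mathcal F$ and every sequence $(z_k)$,*
$$\limsup|e_k|\le\varepsilon_{\rm glo}+\frac{n(\lceil2w\rceil-1)}{\lfloor R-w\rfloor+1}\,\varepsilon_{\rm loc}.$$

*Remark.* With one copy and one block containing all rules, this is the classical dead-zone law, and the same proof gives $\limsup|e_k|\le\varepsilon_{\rm glo}$. We call it the *unrestricted law*. It also updates only the active rules, but their shared residual carries information arbitrarily far over time.

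## 4. Lower bounds

We first remove time from the problem. An *experiment* is a pair $(S,f)$, with $S\subset Z$ finite and $f\in\mathcal F$.

**Lemma 1.** *Suppose $\mathcal E(\Delta,R)<\varepsilon$. Given finitely many experiments and a point $z_*\in Z$, one can assign consequents to each experiment so that:*

*(a) the model assigned to $(S,f)$ is within $\varepsilon$ of $f$ on $S$;*

*(b) rule $i$ has the same consequent in $(S,f)$ and $(S',f')$ whenever $z_*\notin W_i$, $S\cap W_i=S'\cap W_i$, and $f=f'$ on this set.*

*Proof.* Take an $R$-local law with worst-case ultimate error below $\varepsilon$. Run all experiments from a common sequence $\zeta_k$. Experiment $(S,f)$ has target $f$, and it uses $z_k=\zeta_k$ if $\zeta_k\in S$ and $z_k=z_*$ otherwise. By locality, the consequents satisfy (b) at every time.

The consequents at time $k$ do not depend on $\zeta_k$. If they violate (a), choose $\zeta_k$ to be a point of violation, so that $|e_k|>\varepsilon$ in the corresponding experiment. If this continued forever, one experiment would have $|e_k|>\varepsilon$ infinitely often. Hence (a) holds at some time. ∎

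### 4.1. Arbitrary membership functions

Fix $n\ge2$, $R$ and $\eta\in(0,1)$, and suppose that $\mathcal E(\Delta,R)<\varepsilon\Delta^{q+1}$. In the lower-bound arguments of Sections 4.1 and 4.2, constants depend only on $\psi,n,q,R,\eta$.

Use the coordinates $t=z/\Delta-\lfloor m/2\rfloor(1,\dots,1)$, relabel the rules accordingly, and divide targets and consequents by $\Delta^{q+1}$. For a polynomial $f(t)$ of total degree at most $q+1$, let $|f|_*$ be the largest modulus of its derivatives of order $q+1$. It is an admissible target if $|f|_*\le1$.

We need a sampling set adapted to $\psi$. Let
$$\mathcal V=\operatorname{span}\{\tau^b\psi(\tau-j):0\le b\le2q+1,\ j\in\mathbb Z\}.$$
This space is invariant under integer translations and has finite dimension on bounded intervals.

Call a point *regular* if it lies in an open interval $J$ with the following property: every element of $\mathcal V$ that vanishes on a nonempty open subinterval of $J$ vanishes on $J$. Regular points are dense. Indeed, inside any bounded open interval, a nonempty open subinterval $J$ that minimizes $\dim\mathcal V|_J$ has this property.

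The unit ball of $\mathcal V|_{[0,1]}$ is equicontinuous, so there is a finite set $\mathbb T_0\subset(0,1)$ of regular points with
$$\max_{\mathbb T_0}|g|\ge(1-\eta)\max_{[0,1]}|g|\qquad(g\in\mathcal V). \tag{3}$$
Since $\mathcal V|_{[0,1]}$ contains $\Pi_{2q+1}$, this set has at least $2q+2$ points. Put $\mathbb T=\mathbb T_0+\mathbb Z$. Applying (3) one coordinate at a time shows that, for a model $s$, a polynomial target $f$ as above, and a closed unit grid cell $K$,
$$\max_K|s-f|\le(1-\eta)^{-n}\max_{K\cap\mathbb T^n}|s-f|. \tag{4}$$

Let $S_0$ be the part of $\mathbb T^n$ in a box large enough to contain every cell used below. Each argument will involve finitely many experiments, which in the present coordinates depend neither on $\Delta$ nor on the law. We apply Lemma 1 to all of them at once, with $z_*$ a corner of $Z$. For small $\Delta$, all their points lie in $Z$, and none of the rules we use sees $z_*$.

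Write $P_i[f]$ and $s[f]$ for the consequents and the model assigned to $(S_0,f)$. A *row* is a line through a point of $\mathbb T^n$ parallel to a coordinate axis. By symmetry, we only write out the case of rows $\{(\tau,v):\tau\in\mathbb R\}$, with $v=(v_2,\dots,v_n)\in\mathbb T^{n-1}$. On such a row,
$$s[f](\tau,v)=\sum_j\psi(\tau-j)Q_j[f](\tau),$$
where
$$Q_j[f](\tau)=\sum_{i:\,i_1=j}P_i[f](\tau,v)\prod_{l\ge2}\psi(v_l-i_l).$$
We call $Q_j[f]\in\Pi_q$ the contribution of *column* $j$. The next lemma says that its value at a point is essentially determined by the value of the target at that point.

**Lemma 2.** *Let $|f|_*,|f'|_*\le1-\eta$, and let $c\in\mathbb T$ satisfy $|c-j|\le2w+2$. If $f(c,v)=f'(c,v)$, then*
$$Q_j[f'](c)-Q_j[f](c)=O(\varepsilon).$$
*The constant is independent of the position, of the size of the box, and of the lower-order coefficients of $f$ and $f'$.*

*Proof.* Translate so that $j=0$. Modulo integer translations, only finitely many pairs $(c,v)$ occur, so constants may depend on this pair. Consider the lines
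$$\gamma_\sigma(\tau)=(\tau,\ v_2+\sigma(\tau-c),\ v_3,\dots,v_n),\qquad\sigma\in\{0,\sigma_0\}.$$
Let $I=\{|\tau|\le2R+2w+2\}$. Choose $\sigma_0\in(0,1]$ so small that, for $\tau\in I$, the second coordinate stays in the interval $J$ of the regular point $v_2$.

*Step 1: two admissible targets $f,f'$ that agree on all of $\gamma=\gamma_\sigma$.* Use the sampling set
$$S=(S_0\cap\{t_1<R\})\cup\gamma(\Theta),$$
where the finite set $\Theta\subset[R,2R+w]$ is chosen below. Along $\gamma$, the difference of the models assigned to $(S,f')$ and $(S,f)$ is
$$D(\tau)=\sum_j\psi(\tau-j)g_j(\tau),$$
where $g_j$ collects the rules with $i_1=j$.

Rules with $i_1\ge2R$ see only points of $\gamma$, so $g_j=0$ for $j\ge2R$. Rules with $i_1=0$ cannot distinguish $S$ from $S_0$, so
$$g_0(c)=Q_0[f'](c)-Q_0[f](c).$$

On $I$, all the $g_j$ belong to a fixed finite-dimensional space in which vanishing on a subinterval implies vanishing on $I$. For $\sigma=0$, this space is $\Pi_q$. For $\sigma=\sigma_0$, it consists of the functions $g(v_2+\sigma_0(\tau-c))$ with $g\in\mathcal V$, because a consequent has degree at most $2q$ along $\gamma$.

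Consider any tuple $(g_j)$ from this space with $g_j=0$ for $j\ge2R$. Suppose that $D=0$ on $[-1,2R+w]$. On $(j+w-1,j+w)$, column $j$ is active and all smaller columns are inactive. Downward induction therefore gives $g_j=0$ for $j=2R-1,\dots,0$.

Only finitely many columns are active on $[-1,2R+w]$. The linear functional $g_0(c)$ vanishes on the kernel of the map $(g_j)\mapsto D$, so
$$|g_0(c)|\le C\max_{[-1,2R+w]}|D|. \tag{5}$$

By finite dimensionality, we can choose $\Theta$ so that $\max_{[R,2R+w]}|D|\le2\max_\Theta|D|$ for every $D$ of this form. For our two experiments, $|D|\le2\varepsilon$ on $\Theta$, since $f=f'$ on $\gamma$. For $\tau\in[-1,R]$, the point $\gamma(\tau)$ lies in a fully sampled cell, so (4) gives $D(\tau)=O(\varepsilon)$. Now (5) proves the claim in this case.

*Step 2: targets that agree at $(c,v)$.* Write $(f'-f)(\tau,v)=(\tau-c)\rho(\tau)$ with $\rho\in\Pi_q$, and set
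$$F(t)=\Big(t_1-c-\frac{t_2-v_2}{\sigma_0}\Big)\rho(t_1).$$
Then $F$ vanishes on $\gamma_{\sigma_0}$, and $f'-f-F$ vanishes on $\gamma_0$. The coefficient of $\tau^q$ in $\rho$ has modulus at most $2/(q+1)!$, so $|F|_*\le2/\sigma_0$.

Let $L=\lceil2/(\sigma_0\eta)\rceil$ and $f_a=f+(a/L)(f'-f)$. For $0\le a<L$, the three polynomials
$$f_a,\qquad f_a+F/L,\qquad f_{a+1}$$
are admissible. The first two agree on $\gamma_{\sigma_0}$, and the last two agree on $\gamma_0$. Applying Step 1 a total of $2L$ times completes the proof. ∎

Take $\eta=1/2$, distinct points $c_0,\dots,c_{q+1}\in\mathbb T_0$, and
$$f(t)=\frac{1}{2(q+1)!}\prod_{b=0}^q(t_1-c_b).$$
Fix a row. For every column active on $[0,1]$, Lemma 2 shows that $Q_j[f]-Q_j[0]$ is $O(\varepsilon)$ at $c_0,\dots,c_q$. This polynomial has degree at most $q$, so it is also $O(\varepsilon)$ at $c_{q+1}$.

Summing over the columns gives $(s[f]-s[0])(c_{q+1},v)=O(\varepsilon)$. But this value is within $2\varepsilon$ of the fixed nonzero number $f(c_{q+1},v)$. Hence $\varepsilon$ is bounded below by a positive constant.

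**Theorem 2.** *Let Assumption 1 hold, and fix $n\ge2$, $q\ge0$ and $R\ge w$. There are $C_1,C_2>0$ such that, for all sufficiently small $\Delta$,*
$$C_1\Delta^{q+1}\le\mathcal E(\Delta,R)\le C_2\Delta^{q+1}.$$
*For $q=0$, the local RLS law of [1] attains this order.*

*Proof.* The lower bound was just derived. For the upper bound, let $P_i^*$ be the Taylor polynomial of total degree $q$ at a point of $Z\cap\operatorname{supp}h_i$. Both errors in (2) are $O(\Delta^{q+1})$, and Theorem 1 applies. The last statement follows from (1). ∎

### 4.2. Linearly independent membership functions

The constant $C_1$ depends on $R$, so Theorem 2 leaves open how much a large window can help. We answer this under one more assumption.

**Assumption 2 (Linear independence).** The translates $\psi(\cdot-j)$ that are not identically zero on $(0,1)$ are linearly independent there.

This holds whenever $w\le1$, and for B-splines of every order at least two [10]. It forces each column to approximate the target on its own.

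**Lemma 3.** *Under Assumption 2, if $|f|_*\le1-\eta$, $c\in\mathbb T$ and $|c-j|\le w$, then*
$$Q_j[f](c)-Q_j[0](c)=f(c,v)+O(\varepsilon),$$
*with the same uniformity as in Lemma 2.*

*Proof.* Choose $q$ further points $c_1,\dots,c_q\in\mathbb T$ in the unit grid interval containing $c$. Let $\lambda\in\Pi_q$ equal $1$ at $c$ and $0$ at these points. Put $a=f(c,v)$ and $f_0(t)=a\lambda(t_1)$, so that $|f_0|_*=0$.

For each column $j'$ active on $(j,j+1)$, apply Lemma 2 to $f_0$ and $0$ at $c_1,\dots,c_q$. Lagrange interpolation gives, on $[j,j+1]$,
$$Q_{j'}[f_0]-Q_{j'}[0]=a_{j'}\lambda+O(\varepsilon),\qquad a_{j'}=Q_{j'}[f_0](c)-Q_{j'}[0](c).$$
Summing over the columns and using (4), we obtain
$$\sum_{j'}(a_{j'}-a)\,\psi(\tau-j')\lambda(\tau)=O(\varepsilon)\qquad(j\le\tau\le j+1).$$
The functions $\psi(\cdot-j')\lambda$ are linearly independent on this interval, so $a_j=a+O(\varepsilon)$. Finally, Lemma 2 at $c$ gives $Q_j[f](c)=Q_j[f_0](c)+O(\varepsilon)$. ∎

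For a univariate polynomial $\pi$, define the periodic function
$$\mathcal M\pi(\tau)=\sum_{j\in\mathbb Z}\psi(\tau-j)\,\pi(\tau-j),$$
and set
$$d_q=\min\{\|\mathcal M\pi\|_\infty:\pi\text{ monic of degree }q+1\},\qquad\Gamma=\frac{n\,d_q}{(q+1)!}. \tag{6}$$
We show that $\Gamma$ is the limiting constant.

*Lower bound.* We may assume $d_q>0$. Let $d'$ be the distance from $\mathcal M(\tau^{q+1})$ to $\mathcal M\Pi_q$ in the maximum norm on $\mathbb T_0$. By (3), $d'\ge(1-\eta)d_q$.

By duality, a signed measure of total variation one on $\mathbb T_0$ annihilates $\mathcal M\Pi_q$ and takes the value $d'$ at $\mathcal M(\tau^{q+1})$. Its total mass is zero, because $\mathcal M1=1$. It therefore equals $(\mu^+-\mu^-)/2$ for two probability measures, and
$$\int\mathcal M\pi\,d(\mu^+-\mu^-)=2d'\cdot(\text{coefficient of }\tau^{q+1}\text{ in }\pi)\qquad(\pi\in\Pi_{q+1}). \tag{7}$$

For a large integer $N$, let $\mu_N^\pm$ be the average of the translates of $\mu^\pm$ by $0,\dots,N-1$. Put
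$$H=\frac{1-\eta}{(q+1)!},\qquad f(t)=H\sum_{l=1}^nt_l^{q+1},\qquad E=\frac{s[f]-s[-f]}2-f.$$
Then $|E|\le\varepsilon$ on $S_0$. On any row through a point of $\mathbb T^n\cap[0,N]^n$,
$$E(\tau,v)=\sum_j\psi(\tau-j)U_j(\tau),\qquad U_j=\frac{Q_j[f]-Q_j[-f]}2-f(\cdot,v).$$
Each $U_j$ has degree $q+1$ and leading coefficient $-H$.

Integrate this identity against $\mu_N^+-\mu_N^-$. If $w\le j\le N-w$, the support of column $j$ lies in $[0,N]$. By (7), applied to $\pi=U_j(j+\cdot)$, that column contributes exactly $-2Hd'/N$. There are $N+O(1)$ such columns.

Only $O(1)$ other columns contribute. By Lemma 3, applied to $f$ and $-f$, their values $U_j(c)$ at the relevant points are $O(\varepsilon)$, uniformly in $N$. Therefore
$$\int E(\cdot,v)\,d(\mu_N^+-\mu_N^-)=-2Hd'+O\big((1+\varepsilon)/N\big). \tag{8}$$

The same estimate holds in each coordinate direction. Now use the identity
$$(\mu_N^+)^{\otimes n}-(\mu_N^-)^{\otimes n}=\sum_{l=1}^n(\mu_N^+)^{\otimes(l-1)}\otimes(\mu_N^+-\mu_N^-)\otimes(\mu_N^-)^{\otimes(n-l)}.$$
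The integral of $E$ against the left side has modulus at most $2\varepsilon$. Each term on the right gives an average of (8) over rows. Thus
$$\varepsilon\ge(1-\eta)^2\,\Gamma-C(1+\varepsilon)/N. \tag{9}$$
For fixed $N$ and $\eta$, this holds for all sufficiently small $\Delta$ and every $\varepsilon>\mathcal E(\Delta,R)/\Delta^{q+1}$.

*Upper bound.* Return to the original coordinates. Let $\pi^*$ attain the minimum in (6). Let $z^i$ be the point of $Z$ nearest to $\Delta i$, and let $T_i$ be the Taylor polynomial of $\varphi$ of total degree $q+1$ at $z^i$. Define
$$P_i^*(z)=T_i(z)-\frac{\Delta^{q+1}}{(q+1)!}\sum_{l=1}^n\partial_l^{q+1}\varphi(z^i)\,\pi^*(z_l/\Delta-i_l). \tag{10}$$
The pure powers $z_l^{q+1}$ cancel, so $P_i^*$ is a valid consequent.

On $Z\cap\operatorname{supp}h_i$ we have $T_i=\varphi+O(\Delta^{q+2})$ and $\partial_l^{q+1}\varphi(z^i)=\partial_l^{q+1}\varphi(z)+O(\Delta)$. Hence $P_i^*-\varphi=O(\Delta^{q+1})$ there, and
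$$\sum_ih_iP_i^*-\varphi=-\frac{\Delta^{q+1}}{(q+1)!}\sum_l\partial_l^{q+1}\varphi(z)\,\mathcal M\pi^*(z_l/\Delta)+O(\Delta^{q+2}).$$
So (2) holds with
$$\varepsilon_{\rm glo}=\Gamma\Delta^{q+1}+O(\Delta^{q+2}),\qquad\varepsilon_{\rm loc}=O(\Delta^{q+1}), \tag{11}$$
where the constants depend only on $\psi,n,q$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $n\ge2$ and $q\ge0$. There is $C=C(\psi,n,q)$ such that, for every fixed $R\ge w$,*
$$\Gamma\le\liminf_{\Delta\to0}\frac{\mathcal E(\Delta,R)}{\Delta^{q+1}}\le\limsup_{\Delta\to0}\frac{\mathcal E(\Delta,R)}{\Delta^{q+1}}\le\Gamma+\frac CR.$$

*Proof.* In (9), let $\Delta\to0$, then $N\to\infty$, and then $\eta\to0$. For the upper bound, insert (11) into Theorem 1 and use $\lfloor R-w\rfloor+1\ge R/(w+1)$. ∎

### 4.3. Triangular membership functions with constant consequents

In this case $\Gamma=0$, as Section 5.1 shows, and the question is how fast the error decreases with $R$. Let $n\ge2$ and $1\le R\le m$. Consider the staircase of rules
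$$\nu_{2j}=(j,j,0,\dots,0),\qquad\nu_{2j+1}=(j,j+1,0,\dots,0),\qquad0\le j<R.$$
Let $S$ consist of the origin and the $2R-1$ midpoints $\Delta(\nu_l+\nu_{l+1})/2$. The affine function $f(z)=z_1-z_2+\Delta/2$ vanishes at every midpoint.

For $\varepsilon>\mathcal E(\Delta,R)$, apply Lemma 1 to $(S,f)$ and $(S,-f)$, with $z_*=0$. Let $a_l$ be half the difference of the two consequents of rule $\nu_l$. The last rule does not see the origin, so $a_{2R-1}=0$. Accuracy on $S$ gives
$$|a_0-\Delta/2|\le\varepsilon,\qquad|a_l+a_{l+1}|\le2\varepsilon.$$
Consequently, $\Delta/2\le\varepsilon+2(2R-1)\varepsilon=(4R-1)\varepsilon$.

In the other direction, take $P_i^*=\varphi(\Delta i)$. Linear interpolation has error at most $\Delta^2/8$ per coordinate, so (2) holds with $\varepsilon_{\rm glo}=n\Delta^2/8$ and $\varepsilon_{\rm loc}=n\Delta$. Together with Theorem 1, this proves the following result.

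**Theorem 4.** *For triangular membership functions, $q=0$, $n\ge2$ and $1\le R\le1/\Delta$,*
$$\frac{\Delta}{8R-2}\le\mathcal E(\Delta,R)\le\frac{n^2\Delta}R+\frac{n\Delta^2}8.$$

*Remark.* The two targets in this lower bound are represented exactly by the fuzzy model. So, when set-points may vary, no such local law admits a bound that vanishes with the global approximation error alone. Second-order accuracy requires windows whose width is a fixed fraction of the operating range.

## 5. Examples

### 5.1. Triangular membership functions with polynomial consequents

On $[0,1]$ we have $\mathcal M\pi(\tau)=(1-\tau)\pi(\tau)+\tau\pi(\tau-1)$. Thus
$$\mathcal M1=1,\qquad\mathcal M\tau=0,\qquad\mathcal M\tau^2=\tau(1-\tau),$$
which gives $d_0=0$ and $d_1=1/8$. For $b\ge2$, the polynomial $\mathcal M\tau^b$ has degree $b$ and leading coefficient $1-b$. Hence $d_q>0$ for every $q\ge1$. In particular, for $q=1$ and $n\ge2$, Theorem 3 gives
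$$\Big(\frac n{16}-o(1)\Big)\Delta^2\le\mathcal E(\Delta,R)\le\Big(\frac n{16}+\frac CR+o(1)\Big)\Delta^2.$$

The same bounds hold for the usual affine consequents. For $l\ne l'$ we have $\sum_ih_i(z)(z-z^i)_l(z-z^i)_{l'}=0$. Deleting the mixed quadratic terms from (10) therefore preserves (11), and the law of Theorem 1 can be run on affine consequents.

For comparison, consider the modified Taylor polynomials of [8, 9],
$$P_i^*=T_i-\frac{(z-z^i)\cdot\nabla T_i}{q+1}. \tag{12}$$
They have total degree at most $q$, by Euler's identity. Since $\nabla T_i=\nabla\varphi+O(\Delta^{q+1})$ and $\sum_ih_i(z)(z-z^i)=0$, they give $\varepsilon_{\rm glo}=O(\Delta^{q+2})$.

With affine consequents, the unrestricted law therefore attains $O(\Delta^3)$. No fixed radius, however large, brings the asymptotic coefficient of $\Delta^2$ below $n/16$.

### 5.2. Smooth membership functions

Let $\psi$ be the centred cardinal B-spline of order $p\ge2$, and let $q=0$. On a bounded subset of $C^p(Z)$, tensor-product splines give $\varepsilon_{\rm glo}=O(\Delta^p)$ [10]. The unrestricted law attains this order without excitation. For $n\ge2$, Theorem 2 shows that no law of fixed radius does better than first order, even on affine targets. The loss of order caused by locality can thus be arbitrarily large.

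### 5.3. A single premise variable

The hypothesis $n\ge2$ cannot be dropped. For $n=1$ and triangular membership functions, we show that
$$\mathcal E(\Delta,2q+3)=O(\Delta^{q+2}).$$

Split the distinct visited points into clusters by cutting at gaps of length at least $2\Delta$. Each rule is active on at most one cluster. If there is none, it outputs zero. Otherwise it selects the $q+2$ points of its cluster nearest to its centre, breaking ties to the left, or the whole cluster if it has fewer points. These points lie at distance less than $(2q+3)\Delta$ from the centre and can be identified from the data in the window. The rule then applies (12), with $T_i$ replaced by the interpolating polynomial of least degree.

If a cluster has at most $q+2$ points, all its rules use the same interpolant, and the model is exact on the cluster. Otherwise, Rolle's theorem shows that on its window each interpolant is within $O(\Delta^{q+2})$ of $\varphi$, and its derivative is within $O(\Delta^{q+1})$ of $\varphi'$. The calculation following (12) then gives an error $O(\Delta^{q+2})$ on the cluster.

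For fixed $\varphi$ and $\Delta$, the divided differences are bounded by derivatives of $\varphi$, so the models $\hat\varphi_k$ are equicontinuous. Compactness gives $\min_{j<k}|z_k-z_j|\to0$. The bound at visited points therefore also bounds $\limsup|e_k|$.

## 6. Conclusion and future works

We determined how far the worst-case accuracy of the local adaptation in [1] can be improved on uniform grids with bounded supports and at least two premise variables. At any fixed radius, neither smoother membership functions nor more elaborate estimators improve its order (Theorem 2). For linearly independent membership functions, larger windows reduce the asymptotic constant to $\Gamma$ and no further (Theorem 3). For triangular membership functions and constant consequents, the gain is a factor of order $R$ (Theorem 4). A higher order requires consequents of higher degree, or information that travels over an unbounded number of cells.

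The lower bounds use set-points that jump and that excite some regions only along a line. They do not cover slowly varying references, Gaussian membership functions of unbounded support, or evolving rule bases. Another open question is the optimal error for $q\ge1$ when $R$ grows as a power of $1/\Delta$.

## References

[1] V. C. S. Campos, M. M. Quadros, A local recursive least squares approach for discrete-time adaptive fuzzy control, arXiv:2610.01859 (2026).

[2] T. Takagi, M. Sugeno, Fuzzy identification of systems and its applications to modeling and control, IEEE Trans. Syst. Man Cybern. 15 (1985) 116–132.

[3] J. A. Farrell, M. M. Polycarpou, Adaptive Approximation Based Control, Wiley, 2006.

[4] R. Murray-Smith, T. A. Johansen, Local learning in local model networks, in: Proc. 4th IEE Int. Conf. on Artificial Neural Networks, 1995.

[5] J. Yen, L. Wang, C. W. Gillespie, Improving the interpretability of TSK fuzzy models by combining global learning and local learning, IEEE Trans. Fuzzy Syst. 6 (1998) 530–537.

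[6] P. P. Angelov, D. P. Filev, An approach to online identification of Takagi–Sugeno fuzzy models, IEEE Trans. Syst. Man Cybern. B 34 (2004) 484–498.

[7] I. Babuška, J. M. Melenk, The partition of unity method, Int. J. Numer. Methods Eng. 40 (1997) 727–758.

[8] X. Han, Multi-node higher order expansions of a function, J. Approx. Theory 124 (2003) 242–253.

[9] A. Guessab, O. Nouisser, G. Schmeisser, Multivariate approximation by a combination of modified Taylor polynomials, J. Comput. Appl. Math. 196 (2006) 162–179.

[10] L. L. Schumaker, Spline Functions: Basic Theory, 3rd ed., Cambridge University Press, 2007.

[11] J. Guo, M. E. Kepler, S. T. Paruchuri, H. Wang, A. J. Kurdila, D. J. Stilwell, Strictly decentralized adaptive estimation of external fields using reproducing kernels, arXiv:2103.12721 (2021).

[12] P. Wachel, K. Kowalczyk, C. R. Rojas, Decentralized diffusion-based learning under non-parametric limited prior knowledge, arXiv:2305.03295 (2023).

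[13] J. B. Predd, S. R. Kulkarni, H. V. Poor, Consistency in models for distributed learning under communication constraints, IEEE Trans. Inf. Theory 52 (2006) 52–63.

[14] L.-L. Xie, L. Guo, How much uncertainty can be dealt with by feedback?, IEEE Trans. Autom. Control 45 (2000) 2203–2217.

[15] N. Linial, Locality in distributed graph algorithms, SIAM J. Comput. 21 (1992) 193–201.

[16] D. S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985) 130–136.

[17] G. C. Goodwin, K. S. Sin, Adaptive Filtering Prediction and Control, Prentice-Hall, 1984.

[18] D. J. Newman, H. S. Shapiro, Some theorems on Čebyšev approximation, Duke Math. J. 30 (1963) 673–681.
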